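# A lower bound on the order of closed-form stabilizers for pure-feedback nonlinear systems

Claude

*Autonomous unpublished manuscript*

(2027.1)

**Abstract:** Dynamic backstepping avoids the implicit equations of a pure-feedback plant by adding controller states, $nm$ of them for $n$ levels of dimension $m$. This paper determines, to within one, how many states are needed in the worst case for global stabilization in closed form. Closed form means a finite composition of semialgebraic functions, exp, log, arctan and sines of bounded arguments. For plants that are closed form together with their derivatives, and whose links are global diffeomorphisms, a standard design uses $m$ states. For every $n\ge1$ and $m\ge2$ we construct such a plant that needs exactly $m-1$ states, although it has an analytic static global stabilizer. If the controller may also solve nonsingular elementary equations in $j$ unknowns at a time, then $k$ states suffice for this plant if and only if $k+j\ge m-1$. The proof uses the Ax–Schanuel theorem to exclude even asymptotically correct formulas for the solution of the control equation.

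## 1. Introduction

Backstepping [1] solves an equation for a virtual control at each level of a triangular plant. For strict-feedback plants the equation is linear and the design produces a formula. For pure-feedback plants the equation is implicit. It can be handled by neural approximation on compact sets [2], by adding integrators to the input [3], or by fast auxiliary dynamics [4]. Zhang and Qian [5] proposed dynamic backstepping, in which every virtual control and the actual control become controller states. Their controller is explicit. It has $2m$ states for the two-level plant that they treat in detail, and the recursion gives $nm$ states for $n$ levels.

The added states are justified by the difficulty of solving the control equation. This leaves open whether they are necessary, because the desired dynamics can be chosen freely and a stabilizer only has to satisfy inequalities. Static formulas are in fact available, given a control Lyapunov function, for affine plants [6] and for some plants of low degree in the input [7]. The known negative results address other questions. Coron and Praly [8] gave a plant that has no continuous static stabilizer but can be stabilized after adding an integrator. Ahmadi et al. [9] excluded polynomial Lyapunov functions for a stable polynomial system, and Hardy fields were recently used to exclude closed forms for nonlinear optimal controllers in Witsenhausen's problem [10]. In differential algebra, Rosenlicht [11] proved that certain transcendental equations have no exact elementary solution; see also Chow [12]. The closest asymptotic result is the theorem, conjectured by Hardy, that the inverse of $\log x\,\log\log x$ is not asymptotic to any exp-log function [13]. We know of no earlier lower bound on the order of closed-form stabilizers for feedback linearizable plants, even one that excludes static formulas.

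This paper proves such a bound. The order $nm$ of [5] can be lowered to $m$ by a standard design, and we show that it cannot in general be lowered below $m-1$. The main step is to exhibit $d$ equations whose solution cannot be approached by any formula with fewer than $d$ freely adjustable arguments. We use Ax's theorem [14], the predimension of Hrushovski and Zilber [15][16] in the form given by Kirby [17], and the series embedding of van den Dries, Macintyre and Marker [18]. With these tools we show that the predimension drops on passing to a limit, and that every computation of the solution must pass through a stage of predimension at least $d$.

## 2. Closed-form controllers and the basic dynamic design

Consider the plant

$$\dot x_i=f_i(x_1,\dots,x_{i+1}),\qquad i=1,\dots,n,\qquad x_{n+1}=u, \tag{1}$$

where $x_i,u\in\mathbb R^m$. We abbreviate it as $\dot x=f(x,u)$. A controller of order $k$ has the form

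$$u=\alpha(x,z),\qquad \dot z=\beta(x,z),\qquad z\in\mathbb R^k. \tag{2}$$

**Definition 1:** A map is *closed form* if it is computed by finitely many steps of the following kinds, each applied to the inputs or to earlier results:

- (a) a semialgebraic function with arbitrary real coefficients, not necessarily continuous;
- (b) $\exp$, $\arctan$, $\log$ on $(0,\infty)$, or $\sin$ on a bounded interval, the last two being extended by zero.

Steps (a) include arithmetic, matrix inversion, real roots of polynomials of any degree, saturation and case distinctions.

A set or map is called *definable* if it is first-order definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with exponentiation and all restricted analytic functions. The next definition allows the controller to contain algebraic loops of limited size.

**Definition 2:** A map is *$j$-implicit* if it is computed by finitely many steps (a), (b) and

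- (c) $b=S(a)$, where $S$ is definable, $b$ has at most $j$ components, and for every $a$ either $b=0$ or

$$g(a,b)=0,\qquad \det\frac{\partial g}{\partial b}(a,b)\ne0. \tag{3}$$

Here $g$ is an expression built from real constants, arithmetic, exp, log, arctan and sin. Eq. (3) includes the requirement that denominators are nonzero, arguments of log are positive, and arguments of sin lie in a fixed bounded interval.

Selection rules such as "the unique nonsingular root" are definable. Different steps may use different $g$, but $g$ itself contains no step (c). Closed form is the case $j=0$, and the Lambert $W$ function is 1-implicit. Every $j$-implicit map is definable.

**Assumption 1:** Each $f_i$ is smooth and vanishes at the origin. It is closed form, and so are all its partial derivatives.

**Assumption 2:** For all $x_1,\dots,x_i$, the map $f_i(x_1,\dots,x_i,\cdot)$ is a diffeomorphism of $\mathbb R^m$.

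Assumption 2 implies the three assumptions of [5] on the whole space. Under Assumptions 1 and 2, feedback linearization with input integrators [3] gives a closed-form controller of order $m$. We recall the design.

**Step 1:** Put $\xi_1=x_1$ and $\xi_{i+1}=\sum_{\ell\le i}(\partial\xi_i/\partial x_\ell)f_\ell$. The variable $x_{i+1}$ enters $\xi_{i+1}$ only through $(\partial \xi_i/\partial x_i)f_i$. By induction, $\xi_{i+1}$ is a diffeomorphism in $x_{i+1}$. Hence $(x,u)\mapsto(\xi_1,\dots,\xi_{n+1})$ is a closed-form diffeomorphism fixing the origin, and $\dot\xi_i=\xi_{i+1}$ for $i\le n$.

**Step 2:** Put $h=\sum_{i=0}^n\binom ni\xi_{i+1}$ and take

$$u=z,\qquad \dot z=-\Big(\frac{\partial h}{\partial u}\Big)^{-1}\Big(h+\frac{\partial h}{\partial x}f\Big). \tag{4}$$

Then $\dot h=-h$, that is, $(d/dt+1)^{n+1}\xi_1=0$. The origin is globally asymptotically stable.

## 3. Lower bound on the controller order

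### 3.1 Main results

For $d\ge1$ put $q=3d$. Let $\Lambda$ be a $d\times q$ matrix whose entries are the square roots of distinct primes, and let $\lambda_1,\dots,\lambda_q$ be its columns. Define

$$P(v)=v+\sum_{\ell=1}^q\lambda_\ell\big(e^{\lambda_\ell^{\mathrm T}v}-1\big),\qquad v\in\mathbb R^d. \tag{5}$$

The Jacobian of $P$ is symmetric and at least $I$. Thus $P$ is the gradient of a strongly convex function, and it is a diffeomorphism with $P(0)=0$.

Take $d=m-1$. Write $x_n=(r,\theta)$ and $u=(u_0,v)$, both in $\mathbb R\times\mathbb R^d$. The plant is

$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot r=u_0+|w|^2,\qquad \dot\theta=w, \tag{6}$$

where

$$w=(1+r^2)(1+u_0^2)\big(P(v)-\theta\big). \tag{7}$$

It is analytic and satisfies Assumption 1. It satisfies Assumption 2 because $(u_0,v)\mapsto(u_0,w)$ and $(u_0,w)\mapsto(u_0+|w|^2,w)$ are diffeomorphisms.

**Theorem 1:** Consider the plant (6) with $n\ge1$ and $m\ge2$, and let $k,j\ge0$.

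i) Suppose that $k+j<m-1$ and that $\alpha:\mathbb R^{nm}\times\mathbb R^k\to\mathbb R^m$ is $j$-implicit. Then there is a nonempty open set of initial states from which $\dot x=f(x,\alpha(x,z(t)))$ has no locally absolutely continuous solution on $[0,\infty)$, whatever the function $z:[0,\infty)\to\mathbb R^k$.

ii) Suppose that $k+j\ge m-1$. Then there is a controller (2) of order $k$, with $\alpha$ and $\beta$ analytic and $j$-implicit, that makes the origin globally asymptotically stable.

With $j=0$, the least order of a closed-form global stabilizer for this plant is $m-1$. With $k=0$ and $j=m-1$, the plant has an analytic static global stabilizer. Part i) places no condition on $\beta$, so $z$ may come from a clock, an adaptation law or a switching logic.

The lower bound rests on the following statement.

**Proposition 1:** Let $p\ge d\ge1$, and write $y=(\theta,y')\in\mathbb R^d\times\mathbb R^{p-d}$. Let $\alpha:\mathbb R\times\mathbb R^p\times\mathbb R^k\to\mathbb R^d$ be $j$-implicit, with $k+j<d$. Then there are $R\ge1$ and an open ball $Y\subset\mathbb R^p$ such that

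$$|P(\alpha(r,y,z))-\theta|>r^{-1/2}\qquad\text{for all } r\ge R,\ y\in Y,\ z\in\mathbb R^k. \tag{8}$$

### 3.2 Proof of Proposition 1

We write td for transcendence degree and dim for dimension over $\mathbb Q$. Four published results are used.

**(A) O-minimality** [18][19][20]. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^p$ with empty interior has measure zero. A definable family of nonempty sets has a definable selection. The germs at $r=+\infty$ of definable functions of $r$ form a real closed field $\mathcal H$. Every bounded germ has a limit, and every germ is eventually smaller than some iterate of exp.

**(B) Series embedding** [18, Secs. 2, 3 and 5]; see also [13]. There is an embedding of ordered fields $\mathcal H\to\mathbb R((\varepsilon^\Gamma))$ that fixes $\mathbb R$. Here $\Gamma$ is a divisible ordered abelian group, and the target consists of the series $\sum c_\gamma\varepsilon^\gamma$ with well-ordered support. Applying a convergent power series to a germ that tends to zero corresponds to formal substitution.

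**(C) Ax's theorem** [14, Theorem 3]. Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $C$. Let $a_1,\dots,a_s$ be $\mathbb Q$-linearly independent modulo $C$, and let $b_i\neq0$ satisfy $Db_i=b_iDa_i$ for all $D\in\Delta$. Then $\operatorname{td}(C(a,b)/C)\ge s+\operatorname{rank}(Da_i)_{D,i}$.

**(D) Exponential algebraic closure** [17, Theorems 1.1 and 1.2, Sec. 3]. There is a closure operator ecl on $\mathbb C$ that is a pregeometry, so it has well-defined notions of independence and dimension. Its closed sets are algebraically closed fields that are closed under exp, and the closure of a countable set is countable. If $C$ is closed and a finite tuple $a$ contains $p$ entries that are ecl-independent over $C$, then

$$\operatorname{td}(C(a,e^a)/C)\ge p+\dim\big((C+\operatorname{span}_{\mathbb Q}a)/C\big).$$

Fix a countable ecl-closed field $C\subset\mathbb C$. It contains the entries of $\Lambda$. Fix also a *generic* point $y\in\mathbb R^p$, meaning that its entries are ecl-independent over $C$. In particular, $\operatorname{td}(C(y)/C)=p$.

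We work in the algebraically closed field $\mathcal K=\mathcal H[\mathrm i]$, which contains $\mathbb C$ as the constant germs. Call a subfield $F\subset\mathcal K$ *admissible* if it is algebraically closed, contains $C(y)$, and has finite transcendence degree over $C$. Put

$$L(F)=\{a\in F:\ \operatorname{Im}a\text{ is bounded and }e^a\in F\},$$

$$\delta(F)=\operatorname{td}(F/C(y))-\dim(L(F)/C).$$

The set $L(F)$ is a $\mathbb Q$-vector space containing $C$. The value $\delta=-\infty$ is allowed for now. For $F\subset F'$,

$$\delta(F')=\delta(F)+\operatorname{td}(F'/F)-\dim(L(F')/L(F)). \tag{9}$$

*Adjoining* $c$ to $F$ means passing to the algebraic closure of $F(c)$. This raises $\delta$ by at most one. A *chain* is a finite increasing sequence of admissible fields, each of transcendence degree at most one over its predecessor.

The *constants* of a $j$-implicit map are the finitely many coefficients of the polynomials describing its steps (a), together with the constants in its expressions $g$.

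**Lemma 1:** Let $F$ be admissible, let $a$ be a tuple of real germs in $F$, and let $\alpha$ be $j$-implicit with constants in $C$. There is a chain from $F$ to a field $F'$ containing $\alpha(a)$ such that $\delta\le\delta(F)+j$ along the chain and $\delta(F')\le\delta(F)$. If $F\subset\mathbb C$, the chain lies in $\mathbb C$.

*Proof.* It suffices to treat one step. By (A), each case distinction has the same outcome for all large $r$. A result that already lies in $F$, such as the default value zero, needs no extension.

Let $c$ be the result of a step (a), and suppose that $c\notin F$. Then $c$ is transcendental over $F$. For each polynomial $Q$ describing the graph of the step, $Q(a,X)\in F[X]$ is either the zero polynomial or nonzero at $c$. For fixed large $r$, all the signs of $Q(a(r),X)$ are therefore constant for $X$ near $c(r)$. The graph would contain a vertical segment, which is impossible. So $c\in F$.

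Let $c\notin F$ be the result of a step (b), and let $F'$ be obtained by adjoining it. For $c=e^a,\ \log a,\ \sin a,\ \arctan a$, respectively, the element $a,\ c,\ \mathrm ia,\ 2\mathrm ic$ lies in $L(F')\setminus L(F)$. For the last two cases, use $e^{2\mathrm ia}-2\mathrm ic\,e^{\mathrm ia}-1=0$ and $e^{2\mathrm ic}=(1+\mathrm ia)/(1-\mathrm ia)$. Eq. (9) gives $\delta(F')\le\delta(F)$.

For a step (c), adjoin the components of $b$ one at a time, and then the intermediate values in the evaluation of $g(a,b)$. By the preceding cases, $\delta\le\delta(F)+j$ throughout. Let $F'$ be the last field, and suppose that $\dim(L(F')/L(F))<\operatorname{td}(F'/F)$.

The derivations of $F'$ that vanish on $F$ form an $F'$-vector space of dimension $\operatorname{td}(F'/F)$. So one of them, $D\ne0$, satisfies $De^c=e^cDc$ for all $c$ in a basis of $L(F')$ modulo $L(F)$, and hence for all $c\in L(F')$. By the identities above, $D$ obeys the chain rule at every operation in $g$. Thus $0=D(g(a,b))=(\partial g/\partial b)Db$, and Eq. (3) gives $Db=0$. Then $D$ vanishes on all the intermediate values, so $D=0$. This contradiction and Eq. (9) give $\delta(F')\le\delta(F)$.

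Finally, constant inputs produce only constant germs. ∎

**Lemma 2:** Every admissible $E\subset\mathbb C$ has $\delta(E)\ge0$.

*Proof.* Adjoining $e^{y_1},\dots,e^{y_p}$ does not raise $\delta$, by Lemma 1. So assume that the entries of $y$ lie in $L(E)$. Applying (D) to the finite tuples in $L(E)$ that contain $y$ gives $\operatorname{td}(E/C)\ge p+\dim(L(E)/C)$. ∎

We next pass from germs to their limits. For admissible $F$, let $F^\infty\subset\mathbb C$ be the field of limits of the bounded germs in $F$.

By (B), $\mathcal K$ embeds in $\mathbb C((\varepsilon^\Gamma))$. Let ord denote the least exponent of a series. A germ is bounded exactly when its order is nonnegative, and its limit is then the constant coefficient. So $F^\infty$ is the residue field of $F$ for this valuation, and it is algebraically closed. For $F\subset F'$, the standard valuation inequality reads

$$\operatorname{td}(F'^\infty/F^\infty)+\dim\big(\operatorname{ord}F'^\times/\operatorname{ord}F^\times\big)\le\operatorname{td}(F'/F). \tag{10}$$

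It shows that $F^\infty$ is admissible, that $\operatorname{ord}F^\times$ has finite dimension, and that the limit fields of a chain form a chain.

**Lemma 3:** If an admissible field $F$ contains the germ $r$, then $\delta(F^\infty)\le\delta(F)-1$.

*Proof.* Put $\tau=\operatorname{td}(F^\infty/C)$ and $\rho=\dim\operatorname{ord}F^\times$. Let $L_1$ consist of the bounded elements of $L(F)$, and let $L_0$ consist of those that tend to zero.

**Step 1:** We show that $\dim(L(F)/L_1)\le\rho-1$.

The map $a\mapsto\operatorname{ord}e^a$ from $L(F)$ to $\operatorname{ord}F^\times$ is $\mathbb Q$-linear with kernel $L_1$. Suppose that it is onto. Then for every $\varphi\in F^\times$, the field $F$ contains a germ $\log|\varphi|+O(1)$. Starting from $r$, we obtain germs in $F$ asymptotic to $r,\log r,\log\log r,\dots$. No nontrivial power product of these has a finite nonzero limit, so their orders are linearly independent. This contradicts $\rho<\infty$.

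**Step 2:** We show that $\dim(L_1/(C+L_0))\le\dim(L(F^\infty)/C)$.

Taking limits maps $L_1$ linearly into $L(F^\infty)$, and the preimage of $C$ is $C+L_0$.

**Step 3:** We show that $\dim L_0\le\operatorname{td}(F/C)-\tau-\rho$.

Let $\Delta$ consist of the following derivations of $\mathbb C((\varepsilon^\Gamma))$:

$$\sum c_\gamma\varepsilon^\gamma\mapsto\sum(\partial c_\gamma)\varepsilon^\gamma,\qquad \sum c_\gamma\varepsilon^\gamma\mapsto\sum\chi(\gamma)c_\gamma\varepsilon^\gamma .$$

Here $\partial$ is any derivation of $\mathbb C$ vanishing on $C$, and $\chi:\Gamma\to\mathbb Q$ is any linear map. Their common kernel is $C$, because $C$ is algebraically closed. They do not lower the order, and they commute with formal sums. By (B), applied to exp, sin and cos, every $a\in L_0$ has $e^a=\sum_i a^i/i!$. Hence $De^a=e^aDa$ for all $D\in\Delta$.

For a set $X$ of series, let $\operatorname{rk}X$ be the rank of the matrix $(D\varphi)_{\varphi\in X,\,D\in\Delta}$. Choose bounded $\varphi_1,\dots,\varphi_\tau\in F$ whose limits are algebraically independent over $C$. Choose $\psi_1,\dots,\psi_\rho\in F^\times$ with linearly independent orders. Take $\tau$ derivations $\partial$ dual to these limits and $\rho$ maps $\chi$ dual to these orders. For the resulting $\tau+\rho$ derivations, the square matrix with rows $(D\varphi_i)_D$ and $(D\psi_i/\psi_i)_D$ has entries of nonnegative order. Its constant coefficient is

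$$\begin{pmatrix}I_\tau&0\\ *&I_\rho\end{pmatrix}.$$

Therefore $\operatorname{rk}F\ge\tau+\rho$.

Let $a_1,\dots,a_s\in L_0$ be linearly independent. They are independent modulo $C$, since $L_0\cap C=0$. Put $G=C(a,e^a)\subset F$. By (C), $\operatorname{rk}G=\operatorname{rk}\{a_1,\dots,a_s\}\le\operatorname{td}(G/C)-s$. An algebraic extension preserves rk, and a simple transcendental extension raises it by at most one. Hence

$$\tau+\rho\le\operatorname{rk}F\le\operatorname{rk}G+\operatorname{td}(F/G)\le\operatorname{td}(F/C)-s,$$

which proves Step 3.

Adding the three estimates gives

$$\dim(L(F)/C)\le\operatorname{td}(F/C)-\tau-1+\dim(L(F^\infty)/C),$$

which is the assertion. ∎

The last lemma uses the particular form of $P$. Put $v^*=P^{-1}(\theta)$, and let $W$ be the $\mathbb Q$-span of the numbers $\lambda_\ell^{\mathrm T}v^*$.

**Lemma 4:** Let $E_0\subset\dots\subset E_N\subset\mathbb C$ be a chain such that $E_0$ is the algebraic closure of $C(y)$ and $W\subset L(E_N)$. Then $\delta(E_i)\ge d$ for some $i$.

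*Proof.*

**Step 1:** The square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$. So a nonzero rational polynomial of degree at most one in each variable does not vanish at the entries of $\Lambda$. In particular, the vectors $\lambda_\ell$ are linearly independent over $\mathbb Q$. Moreover, for every integer $s\times q$ matrix $B$ of rank $s$ with $d\le s\le2d$,

$$\operatorname{rank}(B\Lambda^{\mathrm T})=d,\qquad \operatorname{rank}\begin{pmatrix}B\\ \Lambda\end{pmatrix}=s+d. \tag{11}$$

Indeed, each rank is attained by some real matrix in place of $\Lambda$, and the maximal minors are linear in each row of $\Lambda$.

**Step 2:** The $d$ entries of $\theta=P(v^*)$ are ecl-independent over $C$ and lie in $\operatorname{ecl}(C,v^*)$. Hence the entries of $v^*$ are also ecl-independent over $C$. It follows that $\dim W=q$ and $W\cap C=0$.

Put $\omega_\ell=e^{\lambda_\ell^{\mathrm T}v^*}$, and let $G$ be the algebraic closure of $C(v^*,y',\omega)$. It is admissible, and $W\subset L(G)$. Lemma 2 gives $\operatorname{td}(G/C)\ge p+q$. So the $p+q$ entries of $(v^*,y',\omega)$ are algebraically independent over $C$, and $\operatorname{td}(G/C)=p+q$.

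**Step 3:** Let $E\subset\mathbb C$ be admissible, and suppose that $U=W\cap L(E)$ has dimension $s$ with $d\le s\le2d$. We claim that $\delta(E)\ge d$.

Write a basis of $U$ as the entries of $B\Lambda^{\mathrm T}v^*$, where $B$ is an integer matrix of rank $s$. Put $G_U=C(y,U,e^U)\subset E\cap G$. By the first equality in Eq. (11), $G_U$ contains $v^*$. It therefore contains the $d$ entries of

$$\Lambda\omega=\theta-v^*+\sum_\ell\lambda_\ell .$$

It also contains the $s$ monomials $\prod_\ell\omega_\ell^{B_{i\ell}}$. As rational functions of $\omega$, these $s+d$ quantities have a Jacobian of rank $s+d$ at $\omega=(1,\dots,1)$, by the second equality in Eq. (11). By Step 2 and the Jacobian criterion, they are algebraically independent over $C(v^*,y')$. Thus $\operatorname{td}(G_U/C)\ge p+s+d$.

Let $E'$ be the algebraic closure of the field generated by $E$ and $G$. Then

$$\operatorname{td}(E'/E)\le\operatorname{td}(G/G_U)\le q-s-d,\qquad \dim(L(E')/L(E))\ge\dim(W/U)=q-s.$$

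Lemma 2 and Eq. (9) give $0\le\delta(E')\le\delta(E)-d$, as claimed.

**Step 4:** Suppose that $\delta(E_i)\le d-1$ for all $i$, and put $s_i=\dim(W\cap L(E_i))$. Lemma 2 gives $L(E_0)=C$, so $s_0=0$, while $s_N=q$. By Eq. (9) and Lemma 2,

$$s_{i+1}-s_i\le\dim(L(E_{i+1})/L(E_i))\le1+\delta(E_i)-\delta(E_{i+1})\le d.$$

The first $s_i$ that is at least $d$ is therefore less than $2d$. Step 3 gives $\delta(E_i)\ge d$, a contradiction. ∎

*Proof of Proposition 1.* Let $C$ be the ecl-closure of the constants of $\alpha$. For each positive integer $R$, let $Y_R$ be the set of $y$ for which the inequality in Eq. (8) holds for all $r\ge R$ and all $z$. These sets are definable. Suppose that none of them has an interior point. By (A), their union has measure zero.

There is a generic $y$ outside this union. To find it, use Fubini's theorem to choose $y_1,\dots,y_p$ successively, each time avoiding a null set and the countable set $\operatorname{ecl}(C,y_1,\dots,y_{i-1})$.

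For this $y$, the set of $r$ at which the inequality fails for some $z$ is definable and unbounded. It therefore contains a half-line. A definable selection gives germs $z=(z_1,\dots,z_k)$ with

$$|P(\alpha(r,y,z(r)))-\theta|\le r^{-1/2}.$$

Hence $\alpha(r,y,z(r))\to v^*$.

Let $F_0$ be the algebraic closure of $C(y)$, so that $F_0^\infty=F_0$ and $\delta(F_0)=0$. Adjoin $r$, and then $z_1,\dots,z_k$. Continue with the chain that Lemma 1 gives for the map $(\alpha,e^{\lambda_1^{\mathrm T}\alpha},\dots,e^{\lambda_q^{\mathrm T}\alpha})$. This produces a chain $F_0\subset\dots\subset F_N$ with $r\in F_1$ and $\delta(F_i)\le1+k+j$ for all $i$.

By Eq. (10) and Lemma 3, the limit fields form a chain with $\delta(F_i^\infty)\le k+j<d$. Since $\alpha\to v^*$, we have $W\subset L(F_N^\infty)$. This contradicts Lemma 4. ∎

### 3.3 Proof of Theorem 1 i)

Write $x=(r,y)$, where $y=(\theta,x_1,\dots,x_{n-1})$. Apply Proposition 1 to the last $d=m-1$ components of $\alpha$. In the region $r>R$, $y\in Y$, Eqs. (7) and (8) give

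$$|w|\ge r^{3/2}(1+u_0^2)$$

for every $z$. In particular $|w|\ge1$ and $|u_0|\le|w|/2\le|w|^2/2$. Hence

$$\dot r\ge|w|^2/2\ge r^3/2. \tag{12}$$

Since $Y$ is bounded, there is a constant $c$ with $|\dot y|\le|w|+|x|\le c|w|$ in this region. Also $|w|\le2\dot r/|w|$, so

$$|\dot y|\le2c\,r^{-3/2}\dot r. \tag{13}$$

As long as a solution stays in the region, $r$ increases and $|y(t)-y(0)|\le4c\,r(0)^{-1/2}$. Take $y(0)$ in the ball concentric with $Y$ of half its radius, and take $r(0)$ sufficiently large. These initial states form a nonempty open set, and solutions starting there cannot leave the region. By Eq. (12), $r^{-2}$ decreases at rate at least one. No such solution exists beyond time $r(0)^{-2}$. ∎

Eqs. (12) and (13) confine $\dot x$ to a closed convex set that depends continuously on $x$. They therefore hold for Filippov solutions too, so sliding modes do not evade the bound.

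### 3.4 Design procedure and proof of Theorem 1 ii)

It suffices to treat $k+j=d$. A smaller solver is always allowed, and surplus states can be given the dynamics $\dot z_i=-z_i$.

**Step 1:** Choose a linear map $\kappa(x)=(\kappa_0,\kappa')\in\mathbb R\times\mathbb R^d$ such that the integrator chain with $\dot x_n=\kappa(x)$ is a Hurwitz system $\dot x=Ax$. Set

$$u_0=\kappa_0(x)-|\kappa'(x)|^2,\qquad h(x,v)=w-\kappa'(x),$$

where this $u_0$ is substituted in Eq. (7). Then

$$\dot r=\kappa_0+2\kappa'^{\mathrm T}h+|h|^2,\qquad \dot\theta=\kappa'+h. \tag{14}$$

The matrix $\partial h/\partial v$ is symmetric and at least $I$, and $h(x,\cdot)$ is a diffeomorphism.

**Step 2:** Split $v=(z,b)\in\mathbb R^k\times\mathbb R^j$, and split $h=(h',h'')$ in the same way. The map $h''(x,z,\cdot)$ is the gradient of a strongly convex function. It has a unique root $b(x,z)$, which is nonsingular and analytic. Compute this root by one step (c), and put

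$$\eta(x,z)=h'(x,z,b(x,z)).$$

The map $\eta(x,\cdot)$ is bijective because $h(x,\cdot)$ is. Its Jacobian is a Schur complement of a positive definite matrix. So $(x,z)\mapsto(x,\eta)$ is a diffeomorphism fixing the origin.

**Step 3:** Take $u=(u_0,z,b(x,z))$ and

$$\dot z=-\Big(\frac{\partial\eta}{\partial z}\Big)^{-1}\Big(\eta+\frac{\partial\eta}{\partial x}f(x,u)\Big). \tag{15}$$

By implicit differentiation, the right side is a closed-form function of $(x,z,b)$. The controller is therefore analytic and $j$-implicit.

The closed loop satisfies $\dot\eta=-\eta$ and $h=(\eta,0)$. Let $\|\cdot\|$ be the norm given by a quadratic Lyapunov function for $A$. By Eq. (14), there are $\mu\in(0,1)$ and $c>0$ such that, almost everywhere,

$$\frac{d}{dt}\|x\|\le-\mu\|x\|+c|\eta|\big(1+\|x\|+|\eta|\big).$$

With $\eta_0=|\eta(0)|$, Gronwall's inequality gives

$$\|x(t)\|\le e^{c\eta_0-\mu t}\Big(\|x(0)\|+\frac{c\eta_0(1+\eta_0)}{1-\mu}\Big).$$

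The origin is globally asymptotically stable. ∎

## 4. Further discussion

### 4.1 Plants with scalar levels

For $m=1$ the value $m-1$ is attained by every plant in the class. The proof is a high-gain argument, in which o-minimality supplies a closed-form gain.

**Theorem 2:** If $m=1$ and Assumptions 1 and 2 hold, the plant (1) has a smooth closed-form static global stabilizer.

*Proof.* In the coordinates $\xi=(\xi_1,\dots,\xi_n)$ of Sec. 2, the plant is $\dot\xi=A\xi+B\xi_{n+1}(x,u)$, with $(A,B)$ controllable. Changing the sign of $u$ if necessary, assume that $\partial\xi_{n+1}/\partial u>0$. Choose $Q>0$ with $A^{\mathrm T}Q+QA-2QBB^{\mathrm T}Q=-I$. Put $V=\xi^{\mathrm T}Q\xi$ and $\sigma=B^{\mathrm T}Q\xi$. For $u=-K\sigma$,

$$\dot V=\Psi(x,K):=-|\xi|^2+2\sigma^2+2\sigma\,\xi_{n+1}(x,-K\sigma).$$

The function $\Psi$ is nonincreasing in $K$. For each $x\ne0$ it is negative when $K$ is large, because $\xi_{n+1}(x,\cdot)$ is onto. For a fixed large $K$, its quadratic part at the origin is negative definite. By compactness,

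$$K_*(\rho)=\inf\{K\ge0:\ \Psi(x,K)<0\text{ whenever }0<|x|^2\le\rho\}$$

is finite for all $\rho>0$. It is nondecreasing and definable. By (A), $K_*(\rho)<c+\exp_N(\rho)$ for some constant $c$ and some iterate $\exp_N$ of exp. The feedback $u=-(c+\exp_N(|x|^2))\sigma$ gives $\dot V<0$ for $x\ne0$, and $V$ is proper. ∎

In particular, the plant in Example 1 of [5] can be stabilized explicitly without added states.

### 4.2 Set-point tracking problem

Suppose that $x_1$ must converge to a constant reference $\theta\in\mathbb R^m$ supplied to the controller. Replacing $h$ by $h-\theta$ in Eq. (4) solves this problem with $m$ states. In the worst case this order is exactly optimal.

**Theorem 3:** Let $n,m\ge1$, take $d=m$ in Eq. (5), and consider

$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=P(u)-x_1.$$

Let $u=\alpha(x,\theta,z)$, $\dot z=\beta(x,\theta,z)$ be a continuous controller of order $k$, where $\alpha$ is $j$-implicit and $k+j<m$. Then, for almost every $\theta$, no bounded closed-loop solution satisfies $x_1(t)\to\theta$.

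*Proof.* Along such a solution, $\dot x$ is uniformly continuous. Repeated use of Barbalat's lemma gives $x_2,\dots,x_n\to0$ and $\dot x_n\to0$. Any accumulation point $z$ of the controller state then satisfies

$$P\big(\alpha((\theta,0,\dots,0),\theta,z)\big)=\theta. \tag{16}$$

The set of $\theta$ for which Eq. (16) has a solution $z$ is definable. If its measure is positive, it contains a ball. It then contains a point $y=\theta$ that is generic over the ecl-closure $C$ of the constants of $\alpha$.

Starting from the algebraic closure of $C(\theta)$, adjoin the $k$ entries of $z$. Then use Lemma 1 to compute $\alpha$ and the numbers $e^{\lambda_\ell^{\mathrm T}\alpha}$. The resulting chain lies in $\mathbb C$ and has $\delta\le k+j<d$ throughout. This contradicts Lemma 4. ∎

## 5. Illustrative examples

### 5.1 Example 1: A planar plant that needs one state

Take $n=1$, $m=2$ and

$$P(v)=v+\sum_{\ell\in\{2,3,5\}}\sqrt\ell\,\big(e^{\sqrt\ell\,v}-1\big).$$

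By Theorem 1, no closed-form static feedback globally stabilizes the plant (6), however fast its gains grow. With one state, take

$$u_0=-r-\theta^2,\qquad v=z,\qquad \eta=w+\theta,$$

and use Eq. (15). The closed loop is

$$\dot r=-r-2\theta\eta+\eta^2,\qquad \dot\theta=-\theta+\eta,\qquad \dot\eta=-\eta,$$

which is globally asymptotically stable.

### 5.2 Example 2: Decoupled equations

Proposition 1 does not follow by counting transcendental equations. Replace $P$ by the decoupled map with components $\phi(v_i)=v_i+e^{v_i}-1$. With a single parameter $z$, define

$$\alpha_1=z,\qquad \alpha_{i+1}=r\big(\phi(\alpha_i)-\theta_i\big),\qquad i=1,\dots,d-1.$$

Prescribe $\alpha_d=\phi^{-1}(\theta_d)$ and solve backwards by $\alpha_i=\phi^{-1}(\theta_i+\alpha_{i+1}/r)$. This gives a value of $z$ at which all $d$ residuals are $O(1/r)$. One parameter thus carries all $d$ unknowns, each stored in the residual of the preceding equation. Lemmas 3 and 4 show that the coupling in Eq. (5) prevents every such encoding.

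### 5.3 Example 3: Sines of unbounded arguments

Let $\mu_1,\dots,\mu_d$ be linearly independent over $\mathbb Q$. By Kronecker's theorem, the curve

$$z\mapsto r(\sin\mu_1z,\dots,\sin\mu_dz),\qquad z\in\mathbb R,$$

is dense in $[-r,r]^d$. For $d\ge2$, Proposition 1 would therefore fail if Definition 1 allowed sines of unbounded arguments. Theorem 1 makes no claim about output maps $\alpha$ that contain them.

## 6. Conclusion

For pure-feedback plants satisfying Assumptions 1 and 2, the worst-case order of a closed-form global stabilizer is $m-1$ or $m$, whatever the number of levels. The augmentation used in dynamic backstepping can thus be confined to the last level, but for $m\ge2$ it cannot be removed. For the plant constructed here, the exact requirement is $k+j\ge m-1$, so each state saved costs one more unknown in an algebraic loop. The worst-case order is zero for stabilization with $m=1$, and it is $m$ for set-point tracking by continuous controllers with bounded solutions. Whether some plant with $m\ge2$ needs all $m$ states for stabilization alone remains open.
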